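\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Ob}{\mathbb{O}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Ic}{\mathcal{I}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\TV}{\mathtt{D}_{\mathtt{TV}}}
\newcommand{\Hel}{\mathtt{D}_{\mathtt{H}}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\Tu}{\boldsymbol{\Theta}_{\mathrm u}}
\newcommand{\ms}{\mathrm{mass}}
\newcommand{\rad}{\mathrm{rad}}

\title{Optimal Multi-task RL in Non-Markovian Processes\\ under Hellinger Observability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
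\maketitle

\begin{abstract}
Huang, Cheng, Yang, Tan and Liang showed that $N$ predictive state representations (PSRs) of rank $r$ can be learned to average accuracy $\epsilon$ from $\tilde O(r|\Ac|H^2\beta\,Q_A^2/(\gamma^2\epsilon^2))$ episodes in total. Here $\beta$ is the bracketing entropy of the joint model class and $Q_A/\gamma$ is an $\ell_1$ condition number. We prove that $O(r|\Ac|H^2\beta/\Ic(\epsilon))$ episodes suffice, where $\Ic$ is a Hellinger-type modulus of observability that does not depend on any operator representation. Under their assumption, $1/\Ic(\epsilon)\le 2Q_A^2/(\gamma^2\epsilon^2)$. For intermittent sensors, the dependence on the condition number drops from quadratic to linear. Our bound holds for every $N$, hides no logarithm, and improves the bound for B-stable PSRs already for a single task. For every binary sensor we construct a class on which our bound is optimal up to an absolute constant. On these classes the earlier bounds can be larger by an unbounded factor, for every choice of core tests and operators.
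\end{abstract}

\section{Introduction}

An agent that faces many related control problems can pool its experience across them. Multi-task reinforcement learning (RL) studies how many episodes this saves. Most of the theory assumes Markovian observations. Huang et al.\ (2023a) removed that assumption by treating $N$ low-rank, $\gamma$-well-conditioned PSRs, a family that includes many partially observable Markov decision processes (POMDPs). By their Theorem 1, the algorithm UMT-PSR reaches average error $\epsilon$ after a total of
\begin{equation}\label{eq:old}
\tilde O\Big(r|\Ac|H^2\beta^{(N)}\cdot\frac{Q_A^2}{\gamma^2\epsilon^2}\Big)
\end{equation}
episodes. Here $H$ is the horizon, $\Ac$ is the action set, $Q_A$ is the number of core action sequences, and $\beta^{(N)}$ is essentially the log bracketing number of the joint class. For one task, the best general bound we know is that of Chen et al.\ (2022a). It has $Q_A\Lambda^2$ in place of $Q_A^2/\gamma^2$, where $\Lambda$ is the B-stability constant.

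Both factors are squared operator norms, and such norms can misjudge a sensor badly. Suppose one sensor reports a hidden bit with probability $q$ and is otherwise silent. A second always reports, but is correct with probability $(1+q)/2$. Both have $\ell_1$ condition number $1/q$. Yet identifying the bit takes about $1/q$ readings of the first and $1/q^2$ readings of the second. This leads to our question:
\begin{center}
\textit{Is the cost of learning PSRs set by the information in their observations,\\ rather than by the norm of an inverse?}
\end{center}

There are two obstacles. First, \textit{the known analyses apply the operators of one model to the states of another}. They therefore need norm bounds outside the span of a model's own states. Second, \textit{Hellinger distance is not a norm}. Exploration in a low-rank model extrapolates from visited histories with signed coefficients. The usual elliptical arguments control the second moment of these coefficients, and this does not suffice to carry a Hellinger bound along.

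Our contributions are as follows.
\begin{enumerate}
\item We define an observability modulus $\Ic(\epsilon)$ on the span of the reachable states. Well-conditioning and B-stability each give a lower bound on it (Proposition~\ref{prop:old}).
\item We replace the fraction in \eqref{eq:old} by the average of $1/\Ic(\epsilon)$ over the tasks (Theorem~\ref{thm:main}). We also remove the logarithms and replace brackets by a Hellinger cover. For the first obstacle, the proof transports the states of a candidate model into the span of the true states. For the second, the algorithm uses an experimental design that controls both the second moment and the maximum of the coefficients.
\item We prove that the new bound is tight up to an absolute constant, sensor by sensor, and we separate it from the earlier bounds (Theorem~\ref{thm:lower}).
\end{enumerate}
As in Huang et al.\ (2023a), the results concern the number of episodes. We do not claim computational efficiency.

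\section{Related Work}

\textbf{Multi-task RL:} Cheng et al.\ (2022) and Agarwal et al.\ (2023) studied low-rank MDPs with a shared representation. Huang et al.\ (2023a) is the closest work, and we adopt its setting and objective. The idea of measuring task similarity by the entropy of a joint class is theirs.

\textbf{Single-task PSRs and POMDPs:} Polynomial bounds for PSRs were obtained by Zhan et al.\ (2022), Liu et al.\ (2022), Chen et al.\ (2022a) and Huang et al.\ (2023b). We borrow from this line the telescoping over steps and the practice of exploring with a uniform action followed by a test. Golowich et al.\ (2022) studied $\ell_1$-observable POMDPs. Chen et al.\ (2023) proved lower bounds for revealing POMDPs by combining a tree, a lock and a second-moment argument. Our hard instances follow that template. For fully observed low-rank MDPs, Huang and Cheng (2026) gave upper and lower bounds that match up to logarithms.

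\textbf{Statistical tools:} Hellinger moduli appear in Donoho and Liu (1991). Reducing exploration to online estimation is the approach of Foster et al.\ (2021), and tempered posteriors were used for this purpose by Agarwal and Zhang (2022) and Chen et al.\ (2022b). Our Lemma~\ref{lem:post} adapts an inequality for $\rho$-estimators (Baraud and Birg\'e, 2018, Proposition 3). Online estimation from Hellinger covers also appears in Appel and Kosoy (2025). Our design is a Bayesian D-optimal design (Kiefer and Wolfowitz, 1960; Chaloner and Verdinelli, 1995) with a Huber version of the weights of Lewis (1978). Musco et al.\ (2022) use Lewis weights for active regression, including with the Huber loss. Our output rule is a metric median, as in Hsu and Sabato (2016).

\section{Preliminaries}

\textbf{Notations.} We write $[N]=\{1,\dots,N\}$, $\TV(p,q)=\sum|p-q|$ and $\Hel^2(p,q)=\sum(\sqrt p-\sqrt q)^2$. Thus $\TV^2/4\le\Hel^2\le\TV$. We set $0/0=0$.

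\subsection{The Non-Markovian Decision Making Problem}

The observation set $\mathcal O$ and the action set $\Ac$ are finite. An episode is a sequence $(o_1,a_1,\dots,o_H,a_H)$. Its first $h$ pairs form the history $\tau_h$, and the remaining pairs form a future $\omega\in\Omega_h=(\mathcal O\times\Ac)^{H-h}$. A model $\theta$ gives the probabilities $\Pb_\theta(\tau_h)=\prod_{i\le h}\Pb_\theta(o_i\mid\tau_{i-1})$. A history is \emph{reachable} if this number is positive.

A policy $\pi$ gives $\pi(\tau_h)=\prod_{i\le h}\pi(a_i\mid\tau_{i-1},o_i)$, and the episode has law $\Pb^\pi_\theta=\pi\Pb_\theta$. The vectors $\pi(\cdot)$ form a polytope, and choosing a policy at random corresponds to averaging them (Kuhn, 1953). Policies on $\Omega_h$ are defined in the same way. For $y\in\mathbb R^{\Omega_h}$, put
\[
y^\pi(\omega)=\pi(\omega)y(\omega),\qquad \|y\|_\Pi=\max_\pi\|y^\pi\|_1 .
\]
The \emph{state} after a reachable history $\tau$ is the vector $x_\theta(\tau)=\Pb_\theta(\tau,\cdot)/\Pb_\theta(\tau)\in\mathbb R^{\Omega_h}$. Let $\Xc_h(\theta)$ be the convex hull of the states at step $h$, and let $\Vc_h(\theta)$ be their span. The \emph{rank} of $\theta$ is $\max_h\dim\Vc_h(\theta)$. It equals the largest rank of the dynamics matrices.

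\textbf{Predictive state representations.} A test $t$ is an initial segment of a future. The probability $x(t)$ of its observations given its actions is linear in the state $x$, so $y(t)$ is defined for all $y\in\Vc_h$. Fix known sets $\mathcal Q_h$ of core tests, in which tests with the same action sequence have the same length. Let $Q_A$ bound the number of action sequences in each $\mathcal Q_h$, and write $\psi(y)=(y(t))_{t\in\mathcal Q_h}$.

A PSR supplies linear maps $\mathbf m_h$ with $\mathbf m_h\psi(y)=y$ on $\Vc_h$. Earlier work assumes one of the following, for all $h\in[H]$ and all $v\in\mathbb R^{\mathcal Q_h}$:
\begin{align*}
\text{$\gamma$-well-conditioned:}\quad&\|\mathbf m_hv\|_\Pi\le\|v\|_1/\gamma,\\
\text{B-stable with constant $\Lambda\ge1$:}\quad&\|\mathbf m_hv\|_\Pi\le\Lambda\max\{\|v\|_{1,2},\|v\|_{\Pi'}\}.
\end{align*}
Here $\|v\|_{1,2}^2=\sum_{\mathbf a}(\sum_{\mathbf o}|v(\mathbf o,\mathbf a)|)^2$ and $\|v\|_{\Pi'}=\max_\pi\sum_t\pi(t)|v(t)|$. The last sum runs over the core tests that are not extended by another core test.

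\subsection{The Observability Modulus}

For each $h\in\{0,\dots,H\}$ the learner fixes a policy $\nu_h$ on $\Omega_h$, called a \emph{probe}. Probes may react to observations and may differ between tasks. For $u\ge0$ and any $y$, define
\[
\varphi(u,y)=\frac{y^2}{u+|y|}\quad\text{for numbers},\qquad
\Delta_\nu(u;y)=\sum_{\omega}\nu(\omega)\,\varphi\big(u(\omega),y(\omega)\big)\quad\text{for vectors}.
\]
For two states $x$ and $x'$, the quantity $\Delta_\nu(x;x-x')$ is within a constant factor of $\Hel^2(x^\nu,x'^\nu)$.

\begin{definition}
The observability modulus of $\theta$ at accuracy $\epsilon\in(0,1]$ is
\[
\Ic_\theta(\epsilon)=\min_{h\in[H]}\ \inf\big\{\Delta_{\nu_h}(x;y):\ x\in\Xc_h(\theta),\ y\in\Vc_h(\theta),\ \|y\|_\Pi=\epsilon\big\}.
\]
\end{definition}

This is the least information that one probe gives about a change of state that matters at scale $\epsilon$.

\begin{prop}\label{prop:old}
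Let $\nu_h$ play a uniformly random core action sequence, padded with a fixed action. A $\gamma$-well-conditioned PSR has $\Ic_\theta(\epsilon)\ge\gamma^2\epsilon^2/(2Q_A^2)$. A B-stable PSR has $\Ic_\theta(\epsilon)\ge\epsilon^2/(2Q_A\Lambda^2)$.
\end{prop}

\subsection{Upstream Multi-task Learning}

The true models $\bth^*=(\theta_1^*,\dots,\theta_N^*)$ belong to a known class $\Tu$. In each episode the learner picks one task and one policy. It aims to estimate the models under all policies and to find near-optimal policies, both on average over the tasks. For a reward function $R$ that maps episodes to $[0,1]$, let $V^\pi_{\theta,R}$ be the mean of $R$ under $\Pb^\pi_\theta$.

\begin{definition}
Fix positive weights $w_1,\dots,w_N$ with sum one. An $\eta$-cover is a finite set $\Cc$ of $N$-tuples of models of rank at most $r$ such that every $\bth\in\Tu$ has some $\bth'\in\Cc$ with
\[
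\textstyle\sum_n w_n\max_\pi\Hel^2(\Pb^\pi_{\theta_n},\Pb^\pi_{\theta'_n})\le\eta .
\]
\end{definition}

Suppose the models in $\Tu$ have rank at most $r$, and let $\mathcal N_\eta(\Tu)$ be the bracketing number of Huang et al.\ (2023a). Two members of one $\eta$-bracket are within $\eta$ in $\TV$, for every task and policy. Choosing one member from each bracket therefore gives an $\eta$-cover with $|\Cc|\le\mathcal N_\eta(\Tu)$.

\section{Upstream Learning over Multi-task PSRs}

\subsection{Algorithm: Multi-Task Design (MT-Design)}

The algorithm keeps a distribution $\mu_t$ on $\Cc$, with $\mu_1$ uniform. For $t=1,\dots,T$ it performs the first four steps below. It then performs the last step once.

\textbf{Task selection.} Cut $(0,1]$ into consecutive intervals of lengths $w_1,\dots,w_N$. Draw a uniform point from $((t-1)/T,t/T]$ and select the task $n$ whose interval contains it. Let $q_t$ be the law of this task. Then $\sum_tq_t(n)=Tw_n$.

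\textbf{Design.} Put $M=\sqrt{10rH}$. Let $\rho(s)=s^2/2$ for $0\le s\le M$, and $\rho(s)=Ms-M^2/2$ for $s>M$. For a policy $\pi$ and positive definite operators $B_{\bth,h}$ on $\Vc_h(\theta_n)$, define
\begin{equation}\label{eq:design}
F(\pi,B)=\sum_{\bth\in\Cc}\mu_t(\bth)\sum_{h=0}^{H-1}\Big\{\Eb^\pi_{\theta_n}\rho\big(\|B_{\bth,h}\,x_{\theta_n}(\tau_h)\|_2\big)-\log\det B_{\bth,h}\Big\}.
\end{equation}
Choose a saddle point $(\pi^\circ,B^\circ)$ by a fixed rule, maximizing in $\pi$ and minimizing in $B$.

\textbf{Exploration.} For $h<H$, let $\tilde\nu_h$ be the equal mixture of two policies on $\Omega_h$. One is $\nu_h$. The other plays a uniform action and then follows $\nu_{h+1}$. Let $\sigma_h$ follow $\pi^\circ$ for $h$ steps and then follow $\tilde\nu_h$. Run $\sigma_{t,n}=\frac1H\sum_{h=0}^{H-1}\sigma_h$ in task $n$ and observe the episode $\tau^t$.

\textbf{Update.} Move halfway to the tempered posterior:
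\begin{equation}\label{eq:update}
\mu_{t+1}(\bth)=\frac{\mu_t(\bth)}2\left(1+\frac{\sqrt{\Pb_{\theta_n}(\tau^t)}}{\Eb_{\bth'\sim\mu_t}\sqrt{\Pb_{\theta_n'}(\tau^t)}}\right).
\end{equation}
If the denominator is zero, keep $\mu_{t+1}=\mu_t$.

\textbf{Output.} For each task, let $\bar\mu_n=\sum_tq_t(n)\mu_t/(Tw_n)$. For a model $\theta$, define
\[
\rad_n(\theta)=\inf\Big\{s:\ \bar\mu_n\big\{\bth':\TV(\Pb^\pi_\theta,\Pb^\pi_{\theta'_n})\le s\big\}>\tfrac12\ \text{ for every }\pi\Big\}.
\]
Return $\hat\bth\in\Tu$ that minimizes $\frac1N\sum_n\rad_n(\hat\theta_n)$ to within $\epsilon/4$.

\subsection{Main Theoretical Result}

\begin{theorem}\label{thm:main}
Let $\epsilon\in(0,1]$ and $\delta\in(0,1)$. Suppose that $\Ic_{\theta_n^*}(\epsilon)\ge\iota_n>0$ for each $n$, and set
\[
\kappa=\frac1N\sum_{n=1}^N\frac1{\iota_n},\qquad w_n=\frac1{N\kappa\iota_n},\qquad \eta=\frac{1}{2^{22}\,r|\Ac|H^2\kappa}.
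\]
Run MT-Design with an $\eta$-cover $\Cc$ for a total of
\[
T\ \ge\ 2^{22}\,r|\Ac|H^2\,\kappa\,\log\frac{|\Cc|}{\delta}
\]
episodes. Then, with probability at least $1-\delta$,
\[
\frac1N\sum_{n=1}^N\max_\pi\TV\big(\Pb^\pi_{\hat\theta_n},\Pb^\pi_{\theta_n^*}\big)\le\epsilon .
\]
On this event, for all rewards $R_1,\dots,R_N$, the optimal policies $\hat\pi_n$ of $(\hat\theta_n,R_n)$ satisfy
\[
\frac1N\sum_{n=1}^N\Big(\max_\pi V^\pi_{\theta^*_n,R_n}-V^{\hat\pi_n}_{\theta_n^*,R_n}\Big)\le\epsilon .
\]
\end{theorem}

\textbf{Comparison with the earlier bounds:} Under the assumptions of Huang et al.\ (2023a), Proposition~\ref{prop:old} allows $\kappa=2Q_A^2/(\gamma^2\epsilon^2)$. Their brackets have width at most the reciprocal of their total number of episodes. This is below $\eta$ when the constant in their theorem is large, so $\log(|\Cc|/\delta)=O(\beta^{(N)})$. Hence Theorem~\ref{thm:main} implies \eqref{eq:old} with $O$ in place of $\tilde O$, and retains all the multi-task savings in their examples. With $\kappa=2Q_A\Lambda^2/\epsilon^2$ it gives the rate of Chen et al.\ (2022a).

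The theorem goes further in four ways.
\textbf{(i)} The modulus can be much larger than these lower bounds, as Sections~\ref{sec:ex} and~\ref{sec:opt} show.
\textbf{(ii)} The bound depends on the average difficulty of the tasks, rather than on the hardest one.
\textbf{(iii)} Only the true models must be observable, and only the members of the cover must have low rank.
\textbf{(iv)} The tasks are visited in one pass, and task $n$ receives at most $\lceil Tw_n\rceil+1$ episodes. The total $T$ may be smaller than $N$.

\textbf{Adaptivity:} MT-Design changes its policy after every episode, while UMT-PSR does so once per batch of $NH$ episodes. For very large $N$, some extra adaptivity is unavoidable. Let all tasks be one fully observed binary combination lock with a random code. A single batch passes the first $\lfloor H/2\rfloor$ letters with probability at most $NH2^{-\lfloor H/2\rfloor}$. Otherwise it reveals nothing about the later letters. So for $N$ polynomial in $H$ and $H$ large, one batch fails even if \eqref{eq:old} is smaller than $NH$. In particular, the guarantee for UMT-PSR requires that the number of batches is not too small.

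\subsection{Examples of Multi-task POMDPs}\label{sec:ex}

Consider POMDPs with $S$ latent states and emission matrices $\Ob_h$. They have rank at most $S$.

\begin{prop}\label{prop:pomdp}
Let $\alpha\in(0,1]$. Suppose that $\Hel(\Ob_hb,\Ob_hb')\ge\alpha\|b-b'\|_1$ for all $h$ and all distributions $b,b'$ on the latent states. Then $\Ic_\theta(\epsilon)\ge\alpha^2\epsilon^2/32$ for any probes.
\end{prop}

If all tasks satisfy this condition, then $O(S|\Ac|H^2\log(|\Cc|/\delta)/(\alpha^2\epsilon^2))$ episodes suffice. For instance, if the tasks share their transitions and have separate emissions, then $\log|\Cc|=\tilde O(H(S^2|\Ac|+NS|\mathcal O|))$ (Huang et al., 2023a, Example 1). In place of $1/\alpha^2$, the earlier analyses pay the squared $\ell_1$ operator norm of a left inverse of $\Ob_h$.

\begin{example}[Intermittent sensor]\label{ex:1}
The latent state is shown with probability $q$, and otherwise the observation is blank. Then $1/\alpha^2=4/q$ is valid. If $S\ge2$, every left inverse has squared norm at least $1/q^2$.
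\end{example}

\begin{example}[Parity sensor]\label{ex:2}
The latent states are the nonzero vectors of $\mathbb F_2^k$, where $k\ge2$. With probability $q$ the sensor shows a uniformly random vector orthogonal to the state, and otherwise a blank. Then $1/\alpha^2=8S/q$ is valid. Every left inverse has squared norm at least $S^2/(4q^2)$. Even for $q=1$ we save a factor of order $S$.
\end{example}

\begin{example}[$\ell_1$-observable sensor]
If $\|\Ob_h(b-b')\|_1\ge\gamma_0\|b-b'\|_1$ for all $b,b'$, then $1/\alpha^2=4/\gamma_0^2$ is valid, because $\Hel\ge\TV/2$. The left inverse constructed by Liu et al.\ (2022) for this case loses a further power of $S$.
\end{example}

\subsection{Optimality}\label{sec:opt}

A \emph{binary sensor} is a pair of distinct distributions $G_+,G_-$ on a finite set. Put
\[
G=\tfrac12(G_++G_-),\qquad g=\frac{G_+-G_-}{2G},\qquad \lambda_1=\Eb_G|g|,\qquad\lambda_2=\Eb_Gg^2 .
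\]
Then $\lambda_1=\frac12\TV(G_+,G_-)$, and $\lambda_2$ is within a factor two of $\Hel^2(G_+,G_-)$.

\begin{theorem}\label{thm:lower}
Fix a binary sensor, $N\ge1$, $|\Ac|\ge3$, $\epsilon\in(0,1/16]$ and integers $2\le L\le m$. Put $r=2^L+4$ and $H=L+2m+1$. For every integer $J\ge2^L(|\Ac|-1)^{2m}$, there are a reward function and a class $\Tu$ of $N$-tuples of POMDPs of rank at most $r$, with $J\le|\Tu|\le J^2$, that have the following properties.
\begin{enumerate}
\item[(a)] For one fixed choice of probes, every model has $\Ic_\theta(\epsilon)\ge\lambda_2\epsilon^2/20$.
\item[(b)] Suppose a learner uses at most
\[
\min\Big\{2^{-22}\,\frac{r|\Ac|H^2\log|\Tu|}{\lambda_2\epsilon^2},\ 2^{m-3}-1\Big\}
\]
episodes. Then on some member of $\Tu$, its average suboptimality exceeds $\epsilon$ with probability at least $1/2$.
\item[(c)] Fix any core tests, common to the class. If all the models have $\gamma$-well-conditioned representations, then $Q_A^2/\gamma^2\ge\frac14\min\{\lambda_1^{-2},2^m\}$. If all are B-stable with constant $\Lambda$, the same bound holds for $Q_A\Lambda^2$.
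\end{enumerate}
\end{theorem}

When the horizon is long enough that the exponential terms are inactive, (a), (b) and Theorem~\ref{thm:main} determine the minimax sample complexity of the class. At confidence $3/4$ it is
\[
\Theta\big(r|\Ac|H^2\log|\Tu|/(\lambda_2\epsilon^2)\big).
\]
By (c), both earlier bounds exceed it by a factor of order at least $\lambda_2/\lambda_1^2$. For the silent sensor of the introduction, $\lambda_1=\lambda_2=q$, so this factor is $1/q$. For the noisy sensor, $\lambda_2=\lambda_1^2$, and (b) shows that the quadratic cost is necessary.

\section{Downstream Learning for PSRs}

In downstream learning, the upstream estimates are used to build a class $\hat\Theta$ of models of rank at most $r$ for a new task $\theta_0^*$. The new task need not belong to this class. Huang et al.\ (2023a) measure the mismatch by a R\'enyi divergence of order greater than one. Squared Hellinger distance is never larger, and it suffices.

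\begin{corollary}
Suppose $\Ic_{\theta_0^*}(\epsilon)\ge\iota$, and put $\eta=2^{-22}\iota/(r|\Ac|H^2)$. Suppose some $\theta\in\hat\Theta$ has $\max_\pi\Hel^2(\Pb^\pi_\theta,\Pb^\pi_{\theta_0^*})\le\eta/4$, and let $\Cc$ be an $\eta/4$-cover of $\hat\Theta$. Then $\lceil\eta^{-1}\log(|\Cc|/\delta)\rceil$ episodes suffice to find an $\epsilon$-optimal policy with probability at least $1-\delta$.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:main} with $N=1$ to the class of all models that $\Cc$ covers at level $\eta$. This class contains $\theta_0^*$, by the triangle inequality for $\Hel$.
\end{proof}

\section{Conclusion}

We have replaced the squared condition number in the sample complexity of multi-task PSRs by a Hellinger modulus. The resulting bound is never worse than the earlier ones, up to a constant. It can be quadratically better in the condition number, and it is attained by a class built from any binary sensor. It remains open whether this rate can be reached with few rounds of adaptivity, or efficiently with a maximum likelihood oracle.

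\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}
A. Agarwal, Y. Song, W. Sun, K. Wang, M. Wang, X. Zhang (2023). Provable benefits of representational transfer in reinforcement learning. COLT.

A. Agarwal, T. Zhang (2022). Model-based RL with optimistic posterior sampling: structural conditions and sample complexity. NeurIPS.

A. Appel, V. Kosoy (2025). Regret bounds for robust online decision making. arXiv:2504.06820.

Y. Baraud, L. Birg\'e (2018). Rho-estimators revisited: general theory and applications. Ann. Statist. 46.

K. Chaloner, I. Verdinelli (1995). Bayesian experimental design: a review. Statist. Sci. 10.

F. Chen, Y. Bai, S. Mei (2022a). Partially observable RL with B-stability: unified structural condition and sharp sample-efficient algorithms. arXiv:2209.14990.

F. Chen, S. Mei, Y. Bai (2022b). Unified algorithms for RL with decision-estimation coefficients. arXiv:2209.11745.

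F. Chen, H. Wang, C. Xiong, S. Mei, Y. Bai (2023). Lower bounds for learning in revealing POMDPs. arXiv:2302.01333.

Y. Cheng, S. Feng, J. Yang, H. Zhang, Y. Liang (2022). Provable benefit of multitask representation learning in reinforcement learning. NeurIPS.

D. Donoho, R. Liu (1991). Geometrizing rates of convergence, II. Ann. Statist. 19.

D. Foster, S. Kakade, J. Qian, A. Rakhlin (2021). The statistical complexity of interactive decision making. arXiv:2112.13487.

N. Golowich, A. Moitra, D. Rohatgi (2022). Learning in observable POMDPs, without computationally intractable oracles. arXiv:2206.03446.

D. Hsu, S. Sabato (2016). Loss minimization and parameter estimation with heavy tails. JMLR 17.

R. Huang, J. Cheng (2026). Near-optimal PAC learning for low-rank MDPs. arXiv:2612.28975.

R. Huang, Y. Cheng, J. Yang, V. Tan, Y. Liang (2023a). Provable benefits of multi-task RL under non-Markovian decision making processes. arXiv:2310.13550.

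R. Huang, Y. Liang, J. Yang (2023b). Provably efficient UCB-type algorithms for learning predictive state representations. arXiv:2307.00405.

J. Kiefer, J. Wolfowitz (1960). The equivalence of two extremum problems. Canad. J. Math. 12.

H. Kuhn (1953). Extensive games and the problem of information. Contributions to the Theory of Games II.

D. Lewis (1978). Finite dimensional subspaces of $L_p$. Studia Math. 63.

Q. Liu, P. Netrapalli, C. Szepesv\'ari, C. Jin (2022). Optimistic MLE: a generic model-based algorithm for partially observable sequential decision making. arXiv:2209.14997.

C. Musco, C. Musco, D. Woodruff, T. Yasuda (2022). Active linear regression for $\ell_p$ norms and beyond. arXiv:2111.04888.

M. Sion (1958). On general minimax theorems. Pacific J. Math. 8.

W. Zhan, M. Uehara, W. Sun, J. Lee (2022). PAC reinforcement learning for predictive state representations. arXiv:2207.05738.
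\par}

\newpage
\appendix
\begin{center}{\Large\bfseries Supplementary Materials}\end{center}

Elementary properties of $\Delta$ and $\Hel$ are collected in Appendix~\ref{app:aux}.

\section{Multi-task Posterior Analysis}

The policy $\sigma_{t,n}$ is determined by $\mu_t$ and $n$. It is therefore defined for every task, whether or not that task is selected at time $t$.

\begin{lemma}\label{lem:post}
Let $\zeta_t=\sum_nq_t(n)\,\Eb_{\bth\sim\mu_t}\Hel^2(\Pb^{\sigma_{t,n}}_{\theta_n^*},\Pb^{\sigma_{t,n}}_{\theta_n})$. With probability at least $1-\delta$,
\[
\textstyle\sum_{t=1}^T\zeta_t\le8\log(|\Cc|/\delta)+10T\eta .
\]
\end{lemma}

\begin{proof}
Let $\bth^0\in\Cc$ approximate $\bth^*$ as in the definition of a cover. Put $\xi_t=\sum_nq_t(n)\max_\pi\Hel^2(\Pb^\pi_{\theta_n^*},\Pb^\pi_{\theta_n^0})$, so that $\sum_t\xi_t\le T\eta$.

Condition on the past and on the selected task $n$, and write $\sigma=\sigma_{t,n}$. Define the following functions of the episode:
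\[
a=\sqrt{\Pb^\sigma_{\theta_n^*}},\qquad c=\sqrt{\Pb^\sigma_{\theta_n^0}},\qquad s=\Eb_{\bth\sim\mu_t}\sqrt{\Pb^\sigma_{\theta_n}},\qquad\chi=\frac{s-c}{s+c}\in[-1,1].
\]
All weights of $\mu_t$ are positive, so $s=0$ implies $c=0$ and $\chi=0$. By \eqref{eq:update}, we have $\mu_t(\bth^0)/\mu_{t+1}(\bth^0)=1+\chi(\tau^t)$. Expanding the squares gives the identity
\[
a^2\chi=\tfrac14(s^2-c^2)+\tfrac12(a-c)^2-\tfrac12(a-s)^2+\tfrac14\chi\,\big((a-s)+(a-c)\big)^2 .
\]
The last term is at most $\frac38(a-s)^2+\frac34(a-c)^2$. Sum over episodes and use $\|s\|_2\le1=\|a\|_2=\|c\|_2$:
\begin{align*}
\Eb\chi(\tau^t)&\le\tfrac54\|a-c\|_2^2+\tfrac18\big(\|s\|_2^2-1-\|a-s\|_2^2\big)\\
&=\tfrac54\|a-c\|_2^2-\tfrac18\big(2-2\langle a,s\rangle\big).
\end{align*}
Here $2-2\langle a,s\rangle=\Eb_{\bth\sim\mu_t}\Hel^2(\Pb^\sigma_{\theta^*_n},\Pb^\sigma_{\theta_n})$. Average over $n\sim q_t$. The mean of $\mu_t(\bth^0)/\mu_{t+1}(\bth^0)$ given the past is then at most $\exp(\frac54\xi_t-\frac18\zeta_t)$. Iterating,
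\[
\Eb\Big[\frac{\mu_1(\bth^0)}{\mu_{T+1}(\bth^0)}\exp\Big(\sum_t\big(\tfrac18\zeta_t-\tfrac54\xi_t\big)\Big)\Big]\le1 .
\]
The ratio is at least $1/|\Cc|$, so Markov's inequality gives the claim.
\end{proof}

\section{Properties of Observable and Low-rank Models}

Let $\mathcal K_h(\theta)=\{cx:c\ge0,\ x\in\Xc_h(\theta)\}$, and set $\ms(cx)=c$. Mass is additive on this convex cone. For $y\in\mathbb R^{\Omega_h}$, write $y_{[o,a]}=y(o,a,\cdot)$. States satisfy
\begin{equation}\label{eq:shift}
x_\theta(\tau)_{[o,a]}=\Pb_\theta(o\mid\tau)\,x_\theta(\tau,o,a),
\end{equation}
where the right side is zero if $\Pb_\theta(o\mid\tau)=0$. Hence $y\mapsto y_{[o,a]}$ maps $\Vc_h$ into $\Vc_{h+1}$ and $\mathcal K_h$ into $\mathcal K_{h+1}$. For $u\in\mathcal K_h$, the mass of $u_{[o,a]}$ does not depend on $a$, and its sum over $o$ is $\ms(u)$.

\begin{lemma}[Using the modulus]\label{lem:inv}
Suppose $\Ic_\theta(\epsilon)\ge\iota$. Let $h\in[H]$, $u\in\mathcal K_h(\theta)$, $y\in\Vc_h(\theta)$ and $D=\Delta_{\nu_h}(u;y)$. Then
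\[
\|y\|_\Pi\le\epsilon\Big(\sqrt{\ms(u)D/\iota}+D/\iota\Big).
\]
\end{lemma}
\begin{proof}
First let $\ms(u)=1$ and $s=\|y\|_\Pi/\epsilon>0$. By definition, $\Delta_{\nu_h}(u;y/s)\ge\iota$. Lemma~\ref{lem:delta}(b) gives $D\ge\min\{s,s^2\}\iota$, which implies the claim. Any positive mass reduces to this case by homogeneity. If $u=0$, apply the result to $cx$ for a state $x$. This does not increase $D$, and we let $c\downarrow0$.
\end{proof}

\begin{lemma}[Design]\label{lem:design}
The function \eqref{eq:design} has a saddle point $(\pi^\circ,B^\circ)$. For $\bth\in\Cc$, put
\[
z_{\bth}(\tau_h)=B^\circ_{\bth,h}\,x_{\theta_n}(\tau_h),\qquad c_{\bth}(\tau_h)=\min\{1,M/\|z_{\bth}(\tau_h)\|_2\}.
\]
Then, for all $\bth\in\Cc$ and $0\le h<H$,
\begin{equation}\label{eq:iso}
\Eb^{\pi^\circ}_{\theta_n}\big[c_{\bth}(\tau_h)\,z_{\bth}(\tau_h)z_{\bth}(\tau_h)^\top\big]=I\quad\text{on }\Vc_h(\theta_n).
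\end{equation}
Moreover, every policy $\pi$ satisfies
\begin{equation}\label{eq:cov}
\Eb_{\bth\sim\mu_t}\sum_{h=0}^{H-1}\Eb^\pi_{\theta_n}\rho(\|z_{\bth}(\tau_h)\|_2)\le rH .
\end{equation}
\end{lemma}
\begin{proof}
The function $F$ is continuous, affine in $\pi$ on a compact convex set, and convex in $B$ on a convex set. Under these conditions the minimax theorem (Sion, 1958) gives $\sup_\pi\inf_BF=\inf_B\sup_\pi F$. The outer supremum is attained, by upper semicontinuity.

Under the uniform policy every reachable history has positive probability, and the corresponding states span $\Vc_h$. For that policy, each term in braces in \eqref{eq:design} is at least $c_0\|B_{\bth,h}\|-M^2/2-\log\det B_{\bth,h}$, for some $c_0>0$. This expression is bounded below. It tends to infinity when $B_{\bth,h}$ becomes large or nearly singular. Since $\mu_t$ has full support, the outer infimum is also attained. So a saddle point exists.

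Fix $\bth$ and $h$. By polar decomposition, $B^\circ_{\bth,h}$ minimizes $\Eb^{\pi^\circ}_{\theta_n}\rho(\|Bx\|_2)-\log|\det B|$ over all invertible $B$. Differentiate along $(I+sE)B^\circ_{\bth,h}$ at $s=0$. This gives $\Eb^{\pi^\circ}_{\theta_n}[c\,z^\top Ez]=\operatorname{tr}E$ for every $E$, which is \eqref{eq:iso}.

Since $\rho(\|z\|_2)\le c\|z\|_2^2$, taking traces in \eqref{eq:iso} proves \eqref{eq:cov} for $\pi^\circ$. It follows for all $\pi$, because $\pi^\circ$ maximizes $F(\cdot,B^\circ)$.
\end{proof}

The next proposition is the core of the proof. It compares an observable model $\theta$ with a model $\bar\theta$ for which a design is available.

\begin{prop}[From the design to other policies]\label{prop:core}
Suppose $\Ic_\theta(\epsilon)\ge\iota$. In Lemma~\ref{lem:design}, fix a member of $\Cc$. Let $\bar\theta$ be its $n$-th model, and let $z,c$ be the associated functions. Put $\sigma=\sigma_{t,n}$. If a policy $\pi$ satisfies $\sum_{h<H}\Eb^\pi_{\bar\theta}\rho(\|z(\tau_h)\|_2)\le M^2/2$, then
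\[
\TV(\Pb^\pi_\theta,\Pb^\pi_{\bar\theta})\le\epsilon\big(\sqrt W+W\big),\qquad\text{where } W=\frac{256|\Ac|HM^2}{\iota}\,\Hel^2(\Pb^\sigma_\theta,\Pb^\sigma_{\bar\theta}).
\]
\end{prop}

\begin{proof}
Write $x=x_\theta$, $\bar x=x_{\bar\theta}$ and $\bar\Pb=\Pb_{\bar\theta}$. If a history of length $h$ is unreachable in $\theta$, let its state $x$ be an arbitrary element of $\Xc_h(\theta)$. For $h<H$, let $\Eb'$ denote expectation over a history $\tau'$ of length $h$ drawn from $\bar\Pb^{\pi^\circ}$. Put
\[
\ell_h=\Eb^\pi_{\bar\theta}\|z(\tau_h)\|_2,\qquad d_h^2=\Eb'\Delta_{\tilde\nu_h}\big(x(\tau');x(\tau')-\bar x(\tau')\big),\qquad \ell_H=d_H=0 .
\]
Jensen's inequality gives $\sum_h\rho(\ell_h)\le\rho(M)$. So every $\ell_h$ is at most $M$, and $\rho(\ell_h)=\ell_h^2/2$. Lemmas~\ref{lem:delta}(c) and~\ref{lem:cond} give $d_h^2\le16\Hel^2(\Pb_\theta^{\sigma_h},\bar\Pb^{\sigma_h})$. The right side is linear in the policy. Therefore
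\begin{equation}\label{eq:budgets}
\sum_h\ell_h^2\le M^2,\qquad\sum_hd_h^2\le16H\,\Hel^2(\Pb_\theta^\sigma,\bar\Pb^\sigma).
\end{equation}

\textbf{Step 1: transport the states of $\bar\theta$ into $\Vc_h(\theta)$.} For histories $\tau,\tau'$ of length $h<H$ that are reachable in $\bar\theta$, let
\[
K(\tau,\tau')=c(\tau')\langle z(\tau'),z(\tau)\rangle .
\]
By \eqref{eq:iso}, the invertibility of $B^\circ$ and the bound $c\le1$,
\begin{equation}\label{eq:kernel}
\bar x(\tau)=\Eb'[K\,\bar x(\tau')],\qquad|K|\le M\|z(\tau)\|_2,\qquad\Eb'K^2\le\|z(\tau)\|_2^2 .
\end{equation}
States are nonzero, so $z(\tau)\ne0$. Put $\lambda=K^2/(M\|z(\tau)\|_2)$, and note that $\lambda\le|K|$. Define
\[
y(\tau)=\Eb'[K\,x(\tau')]\in\Vc_h(\theta),\qquad u(\tau)=\Eb'[\lambda\,x(\tau')]\in\mathcal K_h(\theta),\qquad e(\tau)=y(\tau)-\bar x(\tau).
\]
Then $e(\tau)=\Eb'[K(x(\tau')-\bar x(\tau'))]$. When $K\neq0$, homogeneity and Lemma~\ref{lem:delta}(b) give
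\[
\Delta_{\tilde\nu_h}\big(\lambda x;K(x-\bar x)\big)\le\frac{K^2}\lambda\,\Delta_{\tilde\nu_h}(x;x-\bar x)=M\|z(\tau)\|_2\,\Delta_{\tilde\nu_h}(x;x-\bar x),
\]
where $x$ and $\bar x$ are evaluated at $\tau'$. When $K=0$, the left side is zero. Subadditivity and \eqref{eq:kernel} now yield
\begin{equation}\label{eq:transport}
\Delta_{\tilde\nu_h}\big(u(\tau);e(\tau)\big)\le M\|z(\tau)\|_2\,d_h^2,\qquad\ms(u(\tau))\le\|z(\tau)\|_2/M .
\end{equation}
At $h=0$ there is only one history. So \eqref{eq:kernel} forces $K=1$, and $y(\emptyset)=\Pb_\theta$. At $h=H$ every state is the scalar $1$. There we set $y=1$ and $u=e=0$.

\textbf{Step 2: telescope.} Define $P_h(\tau_h,\omega)=\bar\Pb(\tau_h)\,y(\tau_h)(\omega)$. Here and below, a term multiplied by a zero probability is zero. Then $P_0=\Pb_\theta$ and $P_H=\bar\Pb$. For $\tau$ of length $h<H$, define
\begin{align*}
Y(\tau,o,a)&=y(\tau)_{[o,a]}-\bar\Pb(o\mid\tau)\,y(\tau,o,a)\ \in\Vc_{h+1}(\theta),\\
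U(\tau,o,a)&=u(\tau)_{[o,a]}+\bar\Pb(o\mid\tau)\,u(\tau,o,a)\ \in\mathcal K_{h+1}(\theta).
\end{align*}
We have $(P_h-P_{h+1})(\tau,o,a,\cdot)=\bar\Pb(\tau)Y(\tau,o,a)$. For a function $f$, abbreviate
\[
\langle f\rangle_h=\sum_{\tau,o,a}\bar\Pb^\pi(\tau)\,\pi(a\mid\tau,o)\,f(\tau,o,a).
\]
Put $m_h=\langle\ms(U)\rangle_h$ and $D_h=\langle\Delta_{\nu_{h+1}}(U;Y)\rangle_h$. Lemma~\ref{lem:inv} and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:tele}
\TV(\Pb_\theta^\pi,\bar\Pb^\pi)\le\sum_{h<H}\big\langle\|Y\|_\Pi\big\rangle_h\le\epsilon\sum_{h<H}\Big(\sqrt{m_hD_h/\iota}+D_h/\iota\Big).
\end{equation}

\textbf{Step 3: bound each term.} Let $\bar\ell_h=\max\{\ell_h,\ell_{h+1}\}$ and $\bar d_h^2=d_h^2+d_{h+1}^2$. The remark after \eqref{eq:shift} and the bound \eqref{eq:transport} give
\[
m_h=\Eb^\pi_{\bar\theta}\,\ms(u(\tau_h))+\Eb^\pi_{\bar\theta}\,\ms(u(\tau_{h+1}))\le2\bar\ell_h/M .
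\]
Applying \eqref{eq:shift} to $\bar\theta$ shows that $Y=e(\tau)_{[o,a]}-\bar\Pb(o\mid\tau)e(\tau,o,a)$. By subadditivity,
\[
\Delta_{\nu_{h+1}}(U;Y)\le\Delta_{\nu_{h+1}}\big(u(\tau)_{[o,a]};e(\tau)_{[o,a]}\big)+\bar\Pb(o\mid\tau)\,\Delta_{\nu_{h+1}}\big(u(\tau,o,a);e(\tau,o,a)\big).
\]
We have $\tilde\nu_h(o,a,\omega)\ge\nu_{h+1}(\omega)/(2|\Ac|)$. So the first term, summed over all $(o,a)$, is at most $2|\Ac|\Delta_{\tilde\nu_h}(u(\tau);e(\tau))$. The second term is zero if $h+1=H$. Otherwise we bound it using $\nu_{h+1}\le2\tilde\nu_{h+1}$. With \eqref{eq:transport}, this gives
\[
D_h\le2|\Ac|M\ell_hd_h^2+2M\ell_{h+1}d_{h+1}^2\le2|\Ac|M\bar\ell_h\bar d_h^2 .
\]
Finally, we use $\sum_h\bar\ell_h^2\le2M^2$, $\bar\ell_h\le M$, $\sum_h\bar d_h^2\le2\sum_hd_h^2$ and \eqref{eq:budgets}:
\begin{align*}
\sum_h\sqrt{m_hD_h}&\le2\sqrt{|\Ac|}\sum_h\bar\ell_h\bar d_h\le\Big(16|\Ac|M^2\sum_hd_h^2\Big)^{1/2}\le\sqrt{\iota W},\\
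\sum_hD_h&\le4|\Ac|M^2\sum_hd_h^2\le\iota W .
\end{align*}
Substituting these bounds in \eqref{eq:tele} completes the proof.
\end{proof}

\section{Upstream Learning: Proof of Theorem~\ref{thm:main}}

Fix a run on which the event of Lemma~\ref{lem:post} holds. For a task $n$, draw a time $t$ with probability $q_t(n)/(Tw_n)$, and then draw $\bth\sim\mu_t$. The law of $\bth$ is $\bar\mu_n$. Put
\[
Z_n=\Eb_{t,\bth}\,\Hel^2\big(\Pb^{\sigma_{t,n}}_{\theta^*_n},\Pb^{\sigma_{t,n}}_{\theta_n}\big),\qquad W_n=12800\,r|\Ac|H^2Z_n/\iota_n .
\]
Since $T\eta\ge\log(|\Cc|/\delta)$, we have $\sum_nw_nZ_n=\frac1T\sum_t\zeta_t\le18\eta$. Hence
\[
\frac1N\sum_nW_n=12800\,r|\Ac|H^2\kappa\sum_nw_nZ_n\le\frac{12800\cdot18}{2^{22}}\le\frac1{16}.
\]

Fix any policy $\pi$. By Markov's inequality and \eqref{eq:cov}, each of the following fails with probability at most $1/5$ over $(t,\bth)$:
\[
\sum_{h<H}\Eb^\pi_{\theta_n}\rho(\|z_{\bth}(\tau_h)\|_2)\le5rH=\frac{M^2}2,\qquad\Hel^2\big(\Pb^{\sigma_{t,n}}_{\theta^*_n},\Pb^{\sigma_{t,n}}_{\theta_n}\big)\le5Z_n .
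\]
Here $z_{\bth}$ comes from the design at time $t$. When both hold, Proposition~\ref{prop:core} gives $\TV(\Pb^\pi_{\theta_n^*},\Pb^\pi_{\theta_n})\le\epsilon(\sqrt{W_n}+W_n)$. For every $\pi$, this happens with probability at least $3/5$. Thus $\rad_n(\theta_n^*)\le\epsilon(\sqrt{W_n}+W_n)$. By concavity of the square root,
\[
\frac1N\sum_n\rad_n(\theta_n^*)\le\frac{5\epsilon}{16}.
\]

Two sets of $\bar\mu_n$-measure greater than $1/2$ intersect. So any two models satisfy $\max_\pi\TV(\Pb^\pi_\theta,\Pb^\pi_{\theta'})\le\rad_n(\theta)+\rad_n(\theta')$. Since $\bth^*\in\Tu$, the choice of $\hat\bth$ gives
\[
\frac1N\sum_n\max_\pi\TV\big(\Pb^\pi_{\hat\theta_n},\Pb^\pi_{\theta_n^*}\big)\le2\cdot\frac{5\epsilon}{16}+\frac\epsilon4\le\epsilon .
\]
For a reward in $[0,1]$, the values of one policy in two models differ by at most $\frac12\TV$. So the suboptimality of $\hat\pi_n$ is at most $\max_\pi\TV(\Pb^\pi_{\hat\theta_n},\Pb^\pi_{\theta_n^*})$. This proves the second claim. \qed

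\section{Moduli of the Examples}

At $h=H$, the infimum in the definition of the modulus equals $\epsilon^2/(1+\epsilon)\ge\epsilon^2/2$ for every model.

\begin{proof}[Proof of Proposition~\ref{prop:old}]
Let $x\in\Xc_h$ and $y\in\Vc_h$ with $\|y\|_\Pi=\epsilon$. Put $\Sigma=\sum_{t\in\mathcal Q_h}\varphi(x(t),y(t))$. When a core action sequence is played, its tests are disjoint events. Subadditivity therefore gives $\Sigma\le Q_A\Delta_{\nu_h}(x;y)$.

Consider any policy $\pi$ and any family of core tests in which no test extends another. Summing over this family, $\sum_t\pi(t)(x(t)+|y(t)|)\le1+\epsilon\le2$. By the Cauchy--Schwarz inequality,
\[
\Big(\sum_t\pi(t)|y(t)|\Big)^2\le2\sum_t\varphi(x(t),y(t)).
\]
This gives $\|\psi(y)\|_{\Pi'}^2\le2\Sigma$. Applied to each action sequence separately, it gives $\|\psi(y)\|_{1,2}^2\le2\Sigma$, and hence $\|\psi(y)\|_1^2\le2Q_A\Sigma$. Both claims now follow from $\epsilon=\|\mathbf m_h\psi(y)\|_\Pi$.
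\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:pomdp}]
Let $h<H$ and $\Ob=\Ob_{h+1}$. Let $x_s$ be the vector of future probabilities from the latent state $s_{h+1}=s$. Write $x=\sum_sb(s)x_s$ and $y=\sum_sv(s)x_s$, where $b$ is a distribution. Then $\|v\|_1\ge\|y\|_\Pi=\epsilon$. Grouping futures by their first observation gives
\[
\Delta_{\nu_h}(x;y)\ge D:=\sum_o\varphi\big(\Ob b(o),\Ob v(o)\big).
\]
Scaling $v$ down only decreases $D$, so assume $\|v\|_1=\epsilon$. Let $c=\sum_sv(s)$. Subadditivity gives $D\ge\varphi(1,c)$, which is at least $\epsilon^2/8$ if $|c|\ge\epsilon/2$.

Otherwise $v_0=v-cb$ has sum zero, and $\epsilon/2\le\|v_0\|_1\le2$. Let $v_+$ and $v_-$ be its positive and negative parts. The distributions $b_\pm=(b+v_\pm)/(1+\|v_0\|_1/2)$ satisfy $\|b_+-b_-\|_1\ge\epsilon/4$. Using $(\sqrt p-\sqrt q)^2\le(p-q)^2/(p+q)$ and subadditivity,
\[
\frac{\alpha^2\epsilon^2}{16}\le\Hel^2(\Ob b_+,\Ob b_-)\le\sum_o\varphi\big(2\Ob b(o),\Ob v_0(o)\big)\le D+\varphi(1,c)\le2D.\qedhere
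\]
\end{proof}

\begin{proof}[Proof of Examples~\ref{ex:1} and~\ref{ex:2}]
For the intermittent sensor, $\Hel^2(\Ob b,\Ob b')=q\Hel^2(b,b')\ge q\|b-b'\|_1^2/4$, and $\|\Ob(b-b')\|_1=q\|b-b'\|_1$.

For the parity sensor, $\Ob(o\mid s)=q2^{-k}(1+(-1)^{\langle o,s\rangle})\le2q2^{-k}$ for $o\in\mathbb F_2^k$. Parseval's identity gives $\|\Ob(b-b')\|_2^2=q^22^{-k}\|b-b'\|_2^2$. Hence
\[
\Hel^2(\Ob b,\Ob b')\ge\frac{\|\Ob(b-b')\|_2^2}{8q2^{-k}}\ge\frac{q\|b-b'\|_1^2}{8S}.
\]
Now take distinct nonzero $o_1,o_2$, and let $v(s)=(-1)^{\langle o_1,s\rangle}-(-1)^{\langle o_2,s\rangle}$. Then $\|v\|_1=2^k>S$. The vector $\Ob v$ equals $q$ at $o_1$, $-q$ at $o_2$, and zero elsewhere. So every left inverse has norm at least $S/(2q)$.
\end{proof}

\section{Optimality: Proof of Theorem~\ref{thm:lower}}

\textbf{Construction.} Let $\Ac=\{0,1,\dots,A-1\}$ and $p=16\epsilon/m$. All $N$ tasks are the same POMDP. It is indexed by a lane $j\in\{0,1\}^L$, a code $c\in[A-1]^{2m}$ and a coordinate $v\in[J]$. Thus $J\le|\Tu|\le J^2$. Write $c'$ for the last $m$ letters of $c$. The POMDP has a hidden flag, initially $0$.

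\begin{itemize}
\item Until action $0$ is played, $o_{h+1}$ for $h\le H-2$ is the string of parities of $a_1,\dots,a_{\min\{h,L\}}$. The complete string is the chosen lane.
\item For $i\in[2m]$, a nonzero action $a_{L+i}$ resets the flag to $0$, unless the chosen lane is $j$ and $a_{L+i}=c_i$. In that case the flag is kept, except that for $i\le m$ a flag $0$ becomes $1$ with probability $p$.
\item The first action $0$, if played at a step $h<H$, \emph{stops} the episode. The next observation is a pair $(\xi,s)$, where $\xi\in\{\pm1\}^J$ and $s$ is a sensor symbol. Its probability is $2^{-J}G(s)(1+\text{flag}\cdot\xi_vg(s))$. Later observations are blank, and the reward is $0$.
\item If there is no stop, $o_H$ is a bit, and this bit is the reward. It is fair if the flag is $0$, and equals $1$ if the flag is $1$.
\end{itemize}

At each step there are at most $2^L+1$ running latent states, two states that have just stopped, and one that stopped earlier. So the rank is at most $r$.

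\textbf{Proof of (a).} Let the probe $\nu$ always play $0$, and fix $h<H$. For $h=H-1$, identify running states with the same flag, since they have the same future. Group the latent states by the kind of their next observation: a particular string, a pair, a blank, or a bit. Under $\nu$, different groups have disjoint supports. Each group has one or two members. Their laws are $P$ and, if there is a second member, $(1+f)P$, where $|f|\le1$, $\Eb_Pf=0$ and $\Eb_Pf^2\ge\lambda_2$.

Expand $x\in\Xc_h$ and $y\in\Vc_h$ over the latent states. In a given group, let $b$ be the mass of $x$, let $\alpha_0,\alpha_1$ be the coefficients of $y$, and put $a=|\alpha_0|+|\alpha_1|$. On the support of the group, $y^\nu=(\alpha_0+\alpha_1+\alpha_1f)P$ and $x^\nu+|y^\nu|\le2(a+b)P$. So the group contributes at least
\[
\frac{(\alpha_0+\alpha_1)^2+\lambda_2\alpha_1^2}{2(a+b)}\ge\frac{\lambda_2}{10}\,\varphi(b,a)
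\]
to $\Delta_\nu(x;y)$. Here we used $a\le|\alpha_0+\alpha_1|+2|\alpha_1|$. Over all groups, the values $b$ sum to $1$, and the values $a$ sum to at least $\|y\|_\Pi=\epsilon$. Subadditivity gives $\Delta_\nu(x;y)\ge\lambda_2\varphi(1,\epsilon)/10\ge\lambda_2\epsilon^2/20$.

\textbf{Proof of (b).} Playing lane $j$ and code $c$ raises the flag with probability $p^*=1-(1-p)^m\ge8\epsilon$. No action sequence does better. The final flag is $0$ unless the last $m$ code actions are $c'$.

Let $f(c')$ be the probability that an output policy does not stop and plays $c'$ in those positions, averaged over the tasks. Given the output policies, this number does not depend on the model. The average suboptimality is at least $\frac12p^*(1-f(c'))$. So success requires $f(c')\ge3/4$, and for a given output at most one $c'$ has this property.

Suppose the learner uses $T$ episodes. Let $\Pb_0$ be the law of the whole interaction, including the output, when the flag is always $0$. Fix $(j,c)$. If episode $t$ stops in lane $j$, let $k_t$ be the number of consecutive correct code letters just before the stop. Otherwise let $k_t=0$. Given the actions, the probability $p_t$ that the flag is raised at the stop is at most $pk_t$.

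Put $b_0=\log J/(2\lambda_2p^2)$. Let $E_{j,c}$ be the event that
\begin{itemize}
\item $\sum_tk_t^2\le b_0$;
\item no episode plays $c'$ in the last $m$ code positions; and
\item $f(c')<3/4$.
\end{itemize}
On this event the learner fails in model $(j,c,v)$, for every $v$.

Draw $(j,c)$ uniformly, independently of an interaction with law $\Pb_0$. For $k\ge1$, we have $k_t\ge k$ with probability at most $2^{-L}(A-1)^{-k}$. Since $A\ge3$,
\[
\Eb k_t^2\le2^{-L}\sum_{k\ge1}(2k-1)(A-1)^{-k}\le\frac6{2^L(A-1)} .
\]
A union bound and Markov's inequality give
\begin{equation}\label{eq:null}
\Eb_{j,c}\,\Pb_0(E_{j,c})\ge1-\frac{T+1}{2^m}-\frac{6T}{2^L(A-1)b_0}\ge\frac34 .
\end{equation}
For the last step, note that $b_0=m^2\log J/(512\lambda_2\epsilon^2)$, $r\le2^{L+1}$, $A\le2(A-1)$, $H\le4m$ and $\log|\Tu|\le2\log J$. The assumed bound on $T$ then makes each fraction at most $1/8$.

Fix $(j,c)$ again. Let $\tilde p_t=p_t\mathbf 1\{\sum_{i\le t}k_i^2\le b_0\}$, and define
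\[
\mathcal L_v=\prod_t\big(1+\tilde p_t\,\xi_{t,v}\,g(s_t)\big),
\]
where the product runs over the stopped episodes. On $E_{j,c}$, this is the likelihood ratio of model $(j,c,v)$ to $\Pb_0$. The number $\tilde p_t$ is determined before $(\xi_t,s_t)$ is drawn. Under $\Pb_0$, each factor has conditional mean $1$. The product of the factors for $v$ and $v'$ has conditional mean $1+\lambda_2\tilde p_t^2\mathbf 1\{v=v'\}$. Since $\sum_t\tilde p_t^2\le p^2b_0$ always,
\[
\Eb_0\mathcal L_v=1,\qquad\Eb_0\mathcal L_v\mathcal L_{v'}=1\quad(v\ne v'),\qquad\Eb_0\mathcal L_v^2\le e^{\lambda_2p^2b_0}=\sqrt J .
\]
Thus $\bar{\mathcal L}=\frac1J\sum_v\mathcal L_v$ has mean $1$ and variance at most $J^{-1/2}$. As $J\ge16$,
\[
\frac1J\sum_v\Pb_{j,c,v}(E_{j,c})=\Eb_0\big[\bar{\mathcal L}\,\mathbf 1_{E_{j,c}}\big]\ge\Pb_0(E_{j,c})-\tfrac12\Eb_0|\bar{\mathcal L}-1|\ge\Pb_0(E_{j,c})-\tfrac14 .
\]
Together with \eqref{eq:null}, this shows that the failure probability, averaged over the class, is at least $1/2$.

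\textbf{Proof of (c).} Take $h=L+m$. Let $y$ be the difference between the futures of the two latent states in lane $j$, with flags $1$ and $0$. Flag probabilities $0$ and $p^*$ are both reachable in that lane, so $y\in\Vc_h$.

Pad the core action sequences with action $0$. A sequence $\mathbf a$ that begins with $c'$ has $\|y^{\mathbf a}\|_1=1$. In particular, $\|y\|_\Pi\ge1$. Any other sequence stops or resets the flag, so it has $\|y^{\mathbf a}\|_1\le\lambda_1$.

There are at least $2^m$ choices of $c'$. For one of them, at most a fraction $2^{-m}$ of the core action sequences begin with $c'$. Well-conditioning of a model with that $c'$ gives
\[
1\le\|\psi(y)\|_1/\gamma\le Q_A(\lambda_1+2^{-m})/\gamma,
\]
which proves the first claim.

For B-stability, the claim follows from $\Lambda\ge1$ if $Q_A\ge2^m$. Otherwise choose $c'$ so that no core action sequence begins with it. Then $\psi(y)=\psi(y')$, where $y'$ is the same difference in a variant of the POMDP whose final bit is always fair. In that variant only a stop reveals the flag, so $\|y'\|_\Pi\le\lambda_1$. Hence $\|\psi(y)\|_{\Pi'}\le\lambda_1$ and $\|\psi(y)\|_{1,2}\le\sqrt{Q_A}\,\lambda_1$. It follows that $Q_A\Lambda^2\ge\lambda_1^{-2}$. \qed

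\section{Auxiliary Lemmas}\label{app:aux}

\begin{lemma}\label{lem:delta}
The function $\varphi(u,y)$ is even in $y$, nondecreasing in $|y|$ and nonincreasing in $u$. Moreover:
\begin{enumerate}
\item[(a)] $\varphi$ and $\Delta_\nu$ are positively homogeneous and subadditive in the pair $(u,y)$.
\item[(b)] If $|c|\ge1$, then $|c|\Delta_\nu(u;y)\le\Delta_\nu(u;cy)\le c^2\Delta_\nu(u;y)$.
\item[(c)] If $x,x'\ge0$, then $\Delta_\nu(x;x-x')\le4\Hel^2(x^\nu,x'^\nu)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Monotonicity and homogeneity are immediate. By monotonicity and the Cauchy--Schwarz inequality,
\[
\varphi(u+u',y+y')\le\frac{(|y|+|y'|)^2}{(u+|y|)+(u'+|y'|)}\le\varphi(u,y)+\varphi(u',y').
\]
Part (b) follows from $u+|y|\le u+|cy|\le|c|(u+|y|)$. For (c), let $p,q\ge0$. Then $p+|p-q|\ge\max\{p,q\}\ge(\sqrt p+\sqrt q)^2/4$, so $\varphi(p,p-q)\le4(\sqrt p-\sqrt q)^2$.
\end{proof}

The last lemma is standard (see Foster et al., 2021).

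\begin{lemma}\label{lem:cond}
For joint laws $P$ and $Q$ of a pair $(X,Y)$, and any versions of the conditional laws,
\[
\Eb_{X\sim Q}\,\Hel^2(P_{Y|X},Q_{Y|X})\le4\Hel^2(P,Q).
\]
\end{lemma}
\begin{proof}
The square root of the left side is $\Hel(Q_XP_{Y|X},Q)$. By the triangle inequality, it is at most $\Hel(Q_X,P_X)+\Hel(P,Q)$. Taking marginals does not increase $\Hel$, so this is at most $2\Hel(P,Q)$.
\end{proof}

\end{document}
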